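# A Sharp Threshold for Spurious Local Minimizers of the Quadratic Programming Relaxation in Large-Scale MIMO Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple-input multiple-output (MIMO) detection with $M$-PSK symbols has an exact quadratic programming relaxation over a product of simplices. Zhao, Li, Chen, and Liu gave conditions under which a search for stationary points solves it. We determine how far such a guarantee extends for i.i.d. Gaussian channels with $n$ inputs, fixed $M$, and a fixed antenna ratio. Let $\rho$ be the signal-to-noise ratio (SNR), normalized so that the exact recovery threshold is $\log n$. Suppose $\rho$ lies between a large constant and $\frac12\log n-O(\log\log n)$. Then, with high probability, the relaxation has $\exp(ne^{-2\rho}\rho^{\pm O(1)})$ strict local minimizers within a small linear Hamming distance of the transmitted vector. In particular, it has exponentially many at every sufficiently large fixed SNR, however large the fixed antenna ratio is. Above $\frac12\log n+O(\log\log n)$, the maximum-likelihood solution is the only stationary point in that neighborhood. It is the only one anywhere if the antenna ratio exceeds $6+4\sqrt2$, a restriction the original conditions also impose. For those ratios, the SNR that guarantees a global minimizer can be lowered by at least 6 dB, to 3 dB below the exact recovery threshold, and no further.

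## 1. Introduction

A MIMO receiver observes
$$r=Hx^*+v,$$
where $H\in\mathbb C^{m\times n}$ is the channel, $v$ is noise, and the entries of $x^*$ belong to the set $\mathcal X$ of $M$-th roots of unity. The maximum-likelihood (ML) detector minimizes $F(x)=\|Hx-r\|^2$ over $\mathcal X^n$.

Let $Q=H^\dagger H$ and $\Delta=\mathrm{Diag}(\mathrm{diag}\,Q)$. Zhao, Li, Chen, and Liu [1] assign a probability vector $\bar t_j\in\mathbb R^M$ to each symbol, put $x_j=\sum_k(\bar t_j)_ke^{2\pi\mathrm i(k-1)/M}$, and solve
$$\min_t\ f(t)=x^\dagger(Q-\Delta)x-2\,\mathrm{Re}(r^\dagger Hx)\quad\text{s.t.}\quad \boldsymbol e^\top\bar t_j=1\ \ (j=1,\dots,n),\quad t\ge0.\tag{RSQP}$$
This relaxation is exact but nonconvex, and their penalty method seeks a stationary point. Their guarantee that it finds the global minimizer requires, among other things,
$$\sqrt2\,\lambda_{\min}(Q-\tfrac12\Delta)\sin(\pi/M)>\|H^\dagger v\|_\infty.\tag{1.1}$$

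We work in the model used for the experiments of [1]. The entries of $H$ and $v$ are independent, with laws $\mathcal{CN}(0,1)$ and $\mathcal{CN}(0,\sigma^2)$, where $\sigma>0$ may depend on $n$. The integer $M\ge2$ is fixed and $m/n\to\alpha\in(0,\infty)$. Put
$$\rho=\frac{m\sin^2(\pi/M)}{\sigma^2},\qquad p=e^{-\rho},\qquad N=np^2.$$
Up to a factor polynomial in $\rho$, $p$ is the symbol error rate without interference. In this model (1.1) forces $\alpha\ge6+4\sqrt2$ and $\rho\ge(2-o(1))\log n$. We ask how much noise can be admitted before stationarity stops implying global optimality.

Earlier work on local search for detection mostly concerns error rates. Sun [2] showed that likelihood ascent search attains unit asymptotic efficiency at small loads, and Sun et al. [3] compared local and global ML detectors by the replica method. Hassibi et al. [4] constructed special channels with exponentially many local minima. Recently, Papailiopoulos [5] reached the exact recovery threshold in polynomial time on square binary Gaussian channels, using a linear estimate followed by one-symbol corrections. These works do not give the typical number of local minimizers, or the SNR at which it drops to one.

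The closest counting results concern the Sherrington–Kirkpatrick spin glass. In a strong field, the logarithm of the *mean* number of local minima is proportional to the squared density of fields at zero [6, 7]. This is the analogue of $N$. Without a field, second moment computations show that states with a positive stability gap exist [8, 9]. With a field, McKenna and Wu [10] compute first moments and leave the existence of such states open.

**Contributions.** We prove a lower bound and a matching upper bound.

- From a large constant SNR up to $\frac12\log n-O(\log\log n)$, the logarithm of the number of local minimizers near $x^*$ is $N$, up to a power of $\rho$. This holds with high probability for every fixed $M$ and $\alpha$, including $m=n$.
- Above $\frac12\log n+O(\log\log n)$, there is only one stationary point near $x^*$. This holds globally when $\alpha>6+4\sqrt2$. The transition occurs when the ML solution still has about $\sqrt n$ errors.

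The lower bound is the main difficulty. We isolate about $N$ nearly undecided symbols and show that their objective has many well separated near-minimizers. A small resampling of the channel then turns many of them into true local minimizers.

Section 2 states the result and collects basic facts. Section 3 constructs a reference point. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes. Appendix A treats the binary problem behind the lower bound.

We write $\langle x,y\rangle=\mathrm{Re}(x^\dagger y)$, $h_j$ for the $j$-th column of $H$, and $d_H$ for Hamming distance. Norms are Euclidean or spectral unless indicated. Positive constants $c,C$ depend only on $M$ and $\alpha$ and may change between lines. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 2. Stationary Points of the Relaxation

### 2.1. Main Result

We identify the vertices of (RSQP) with $\mathcal X^n$. Let $\mathcal D$ be the set of feasible points with $x_j\ne x_j^*$ for at most $c_0n$ indices. Let $Z$ be the number of local minimizers of (RSQP) that lie in $\mathcal D$.

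**Theorem 2.1.** *Let $K=3000$. There are $c_0,\rho_0>0$, depending only on $M$ and $\alpha$, such that the following statements hold w.h.p. for every sequence $\rho=\rho_n\ge\rho_0$.*

*(i) If $\rho\le\frac12\log n-K\log\log n$, then*
$$\rho^{-K}ne^{-2\rho}\le\log Z\le\rho^Kne^{-2\rho}.$$
*All these local minimizers are strict.*

*(ii) If $\rho\ge\frac12\log n+K\log\log n$, then the ML solution is the only stationary point in $\mathcal D$.*

*(iii) The ML solution lies in $\mathcal D$. If $\alpha>6+4\sqrt2$, then every stationary point lies in $\mathcal D$.*

### 2.2. Margins

Divide $H$ and $v$ by $\sqrt m$, and multiply $h_j$ by $x_j^*$. We may then assume
$$x^*=\boldsymbol e,\qquad H_{ij}\sim\mathcal{CN}(0,1/m),\qquad v\sim\mathcal{CN}(0,I/\gamma),\qquad\gamma=m/\sigma^2.$$
Put $\kappa=\sin(\pi/M)$, so that $\rho=\kappa^2\gamma$. Since $\rho_0$ is large, constants are absorbed by positive powers of $\gamma$, and powers of $\gamma$ by positive powers of $1/p$.

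For an $m\times q$ Gaussian matrix $A$ with entries of variance $1/m$, we have
$$\|A^\dagger A-I\|\le C\big(\sqrt{(q+u)/m}+(q+u)/m\big)$$
with probability at least $1-2e^{-u}$ [11, Theorem 4.6.1]. A union bound gives, w.h.p. for all nonempty $S$,
$$\|(Q-I)_{SS}\|\le\omega(|S|),\qquad\omega(q)=C_1\sqrt{q\log(en/q)/n}.\tag{2.1}$$
The function $\omega$ is increasing on $(0,n]$, and (2.1) implies $\|H\|\le C$. Fix $c_0<1/2$ with $6\omega(2c_0n)\le\kappa/2$.

Define $y(x)=x+H^\dagger(r-Hx)$. Expanding the square gives, for $x,x+d\in\mathcal X^n$,
$$y(x+d)=y(x)-(Q-I)d,\qquad F(x+d)-F(x)=-2\langle y(x),d\rangle+\langle d,(Q-I)d\rangle.\tag{2.2}$$
The first identity holds for all $x$ and $d$. For $a\in\mathcal X$ and $y\in\mathbb C$, let
$$\mu(a,y)=\min_{a'\in\mathcal X\setminus\{a\}}\frac{\langle y,a-a'\rangle}{|a-a'|}.$$
This function is 1-Lipschitz in $y$. We call $\mu(x_j,y_j(x))$ the *margin* of index $j$ at $x\in\mathcal X^n$.

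**Proposition 2.2.** *(a) At a stationary point, let $\hat y=y(x)+(\Delta-I)x$. Then $\langle\hat y_j,x_j-a\rangle\ge0$ for every $a\in\mathcal X$, and $\mu(a,\hat y_j)\le0$ for every symbol $a\ne x_j$.*

*(b) Almost surely, the local minimizers are exactly the vertices at which no change of one symbol decreases $F$, and all of them are strict.*

*Proof.* The partial derivative of $f$ in the weight of symbol $a$ in block $j$ is $-2\langle\hat y_j,a\rangle$. At a stationary point, $\bar t_j$ is therefore supported on maximizers of $\langle\hat y_j,\cdot\rangle$. This gives (a).

The function $f$ is affine in each block, and $f-F$ is constant on the vertices [1]. Almost surely $F$ is injective on $\mathcal X^n$. A multi-affine function with a local minimum in the relative interior of a face is constant on that face, so every local minimizer is a vertex. At a vertex, the derivatives along the edges are the changes of $F$ under one-symbol moves, and none of them is zero. This gives (b). ∎

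The next lemma says that a point with mostly large margins has a local minimizer nearby. The same principle is used for gapped spin glass states in [12].

**Lemma 2.3.** *Assume (2.1), and let $1\le q\le n/2$ be an integer. Suppose all but $q$ margins at $x\in\mathcal X^n$ are at least $\mu_0$, where $\kappa\mu_0>3\omega(2q)$. Then some local minimizer is within Hamming distance $2q$ of $x$.*

*Proof.* Let $X$ be the exceptional set. Minimize $F$ over the vertices that differ from $x$ in at most $q$ positions outside $X$. Write the minimizer as $x+d+d'$, with $d'$ supported on $X$ and $d$ outside it. If $d$ had $q$ nonzero entries, (2.2) would give
$$F(x+d+d')-F(x+d')=-2\langle y(x),d\rangle+\langle d,(Q-I)(d+2d')\rangle\ge4\kappa\mu_0q-12\omega(2q)q>0.$$
This contradicts minimality. So $d$ has fewer than $q$ nonzero entries, and every one-symbol move is admissible. Now apply Proposition 2.2(b). ∎

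### 2.3. Proof of Theorem 2.1(iii)

Write $d=x-\boldsymbol e$. For fixed $d\neq0$ and $\epsilon\in(0,1)$, the chi-square lower tail gives $\mathbb P(\|Hd\|^2\le\epsilon\|d\|^2)\le(e\epsilon)^m$. Take $\epsilon$ small and sum over $\mathcal X^n$. Then w.h.p. every vertex outside $\mathcal D$ has $\|Hd\|\ge c\sqrt n>2\|v\|$, and hence $F(x)>F(\boldsymbol e)$.

Now let $\alpha>6+4\sqrt2$. Since $\lambda_{\min}(Q)\to(1-\alpha^{-1/2})^2>\frac12$ and $\|\Delta-I\|\to0$, we have $Q-\frac12\Delta\succeq cI$ w.h.p. At a stationary point, $\langle\hat y,d\rangle\ge0$ and $\hat y=H^\dagger v-Qd+\Delta x$. Also
$$2\langle x_j,d_j\rangle=|x_j|^2+|d_j|^2-1\le|d_j|^2.$$
Therefore $\langle d,(Q-\frac12\Delta)d\rangle\le\langle H^\dagger v,d\rangle$. This extends the inequality behind (1.1) from the vertices to all stationary points.

It follows that $\|d\|^2\le Cn/\gamma$ and $\|\hat y-\boldsymbol e\|^2\le Cn/\gamma+o(n)$. Each index with $x_j\ne1$ has $|\hat y_j-1|\ge\kappa$ by Proposition 2.2(a). So there are at most $c_0n$ such indices. ∎

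## 3. A Reference Point with Large Margins

In this section $\rho$ is in the range of Theorem 2.1(i) or (ii), and $\rho\le\log^2n$.

### 3.1. Construction

Let $\nu(y)=\max_{a\ne1}\mu(a,y)$. Let $\partial\subset\mathbb C$ be the union of the decision boundaries, so that
$$\mathrm{dist}(y,\partial)=\max\{\mu(1,y),\nu(y)\}.$$
For a small constant $c_1>0$, the part $\partial'$ of $\partial$ within distance $\kappa+c_1$ of $1$ consists of two segments, or one if $M=2$. Each segment separates $1$ from a neighboring symbol $a$. It has unit normal $\mathsf n=(1-a)/|1-a|$. In a fixed neighborhood of the segment,
$$\mu(1,y)=\beta(y),\qquad\mu(a,y)=\nu(y)=-\beta(y),\qquad\text{where }\beta(y)=\langle y,\mathsf n\rangle.\tag{3.1}$$
Let $\mathcal R(u)$ consist of the points $y'+\beta\mathsf n$ with $y'\in\partial'$ and $|\beta|\le u$.

Put $\tau_s=2^{-s}/\gamma$ and $n_s=\gamma^3np\,\tau_s$. Let $T$ be the largest $s$ with $\tau_s\ge\gamma^{10}\max\{p,n^{-1/2}\}$, and write $\tau=\tau_T$. Then $1\le T\le2\gamma$, and for $s\le T$,
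$$\gamma\sqrt{n_s/n}\le\gamma^{-5/2}\tau_s,\qquad n_s^2/n=\gamma^6N\tau_s^2,\qquad\log(en/n_s)\le C\gamma.\tag{3.2}$$

The following procedure starts from the transmitted vector and is used only in the analysis.

**Algorithm 3.1.** Set $x^0=\boldsymbol e$. For $s=0,\dots,T-1$:

1. Let $w^s=r-Hx^s$, $y^s=y(x^s)$, and $R_s=\{j:x_j^s=1\}$.
2. Let $B_s=\{j\in R_s:\nu(y_j^s)\ge\tau_s\}$.
3. For each $j\in B_s$, replace $x_j^s$ by the symbol nearest to $y_j^s$. Call the result $x^{s+1}$, and put $d^s=x^{s+1}-x^s$.

Define $w^T,y^T,R_T$ in the same way. Let $P_s$ be the orthogonal projection onto $\mathrm{span}(w^0,\dots,w^s)$. An index $j$ is *$s$-tame* if $\|P_sh_j\|\le\gamma/\sqrt m$. The set of undecided indices is
$$U=\{j\in R_T:\ j\text{ is }T\text{-tame and }y_j^T\in\mathcal R(3\tau)\}.$$

### 3.2. Properties

Let $\mathcal G_s$ be generated by $v$, the sets $B_0,\dots,B_{s-1}$, and the columns $h_j$ with $j\notin R_s$. It determines $w^0,\dots,w^s$. Stage $s$ is *regular* if $|\gamma\|v\|^2/m-1|\le n^{-1/3}$ and $\|w^s-w^i\|\le C_2\sqrt{n_i}$ for all $i\le s$. Here $C_2$ is a sufficiently large constant.

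**Lemma 3.2.** *Given $\mathcal G_s$, the columns $h_j$ with $j\in R_s$ are i.i.d. Each $(I-P_s)h_j$ has law $\mathcal{CN}(0,(I-P_s)/m)$ and is independent of $P_sh_j$. If stage $s$ is regular, then the following hold conditionally for $j\in R_s$.*

*(a) The index is not $s$-tame with probability at most $2e^{-\gamma^2/3}$. Also $\mathbb P(|y_j^s-1|\ge u)\le2e^{-(\gamma-1)u^2}$.*

*(b) For $u\le3/\gamma$, we have $\mathbb P(\mathrm{dist}(y_j^s,\partial)\le u)\le C\sqrt\gamma\,pu$, and*
$$\mathbb P\big(\mathrm{dist}(y_j^s,\partial)\le u,\ y_j^s\notin\mathcal R(u)\big)\le p^{1+c}u.$$

*(c) On the event that $j$ is $s$-tame and $y_j^s\in\mathcal R(3/\gamma)$, the variable $\beta(y_j^s)$ has a sub-probability density. It is at most $C\sqrt\gamma\,p$ everywhere and at least $c\sqrt\gamma\,p$ on $[-\frac32\tau_s,\frac32\tau_s]$.*

*(d) If $s\ge1$ and $j$ is $s$-tame, then $\nu(y_j^s)<3\tau_s$.*

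*Proof.* Prescribe $B_0,\dots,B_{s-1}$. The algorithm produces these sets exactly when $v$ and the moved columns satisfy certain conditions and every other column lies in
$$\mathcal N=\{h:\nu(1+h^\dagger w^i)<\tau_i\text{ for all }i<s\}.$$
So the remaining columns are independent Gaussians conditioned on $\mathcal N$. Membership in $\mathcal N$ depends only on $P_sh$. This proves the first assertions.

Now let $h$ be an unconditioned column and put $y=1+h^\dagger w^s$. Regularity gives $\big|m/\|w^i\|^2-\gamma\big|\le1$ for $i\le s$. Thus $y\sim\mathcal{CN}(1,1/\gamma')$ with $|\gamma'-\gamma|\le1$, and $\mathbb P(h\notin\mathcal N)\le CTp\le\frac12$. Conditioning on $\mathcal N$ therefore at most doubles probabilities.

The variable $m\|P_sh\|^2$ is a sum of at most $T+1$ standard exponentials. It exceeds $\gamma^2$ with probability at most $2^{T+1}e^{-\gamma^2/2}$, and (a) follows.

The coordinate of $y$ normal to a segment of $\partial'$ has density
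$$\sqrt{\gamma'/\pi}\,e^{-\gamma'(\kappa-\beta)^2}\asymp\sqrt\gamma\,p\qquad(|\beta|\le3/\gamma).$$
The tangential coordinate is independent of it and falls in the segment with probability at least $\frac12$. Points within $u$ of $\partial$ but outside $\mathcal R(u)$ have $|y-1|\ge\kappa+c_1/2$. There the density of $y$ is at most $p^{1+c}e^{-|y-1|^2}$. Integrating along the rays proves (b) and the upper bound in (c).

If $h$ is tame, regularity and (3.2) give $|h^\dagger(w^s-w^i)|\le\tau_i/\gamma^2$ for $i\le s$. Taking $i=s-1$ proves (d). The same bound shows that a tame $h$ with $y\in\mathcal R(\frac32\tau_s)$ belongs to $\mathcal N$. Given any such value of $y$, the column is tame with probability at least $\frac12$. This proves the lower bound in (c). ∎

**Lemma 3.3.** *W.h.p. all stages are regular and the following hold.*

*(a) $|B_s|\le n_s$ for $s<T$. For each $s\le T$, at most $ne^{-\gamma^2/4}$ indices in $R_s$ are not $s$-tame.*

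*(b) For each $s\le T$, at most $n_s$ indices $j\in R_T$ have $\mathrm{dist}(y_j^T,\partial)\le3\tau_s$. In particular $|U|\le n_T$. At most $np^{1/5}$ indices $j\in R_T$ have $|y_j^T-1|\ge\kappa/2$.*

*(c) Let $s<T$, and let $x\in\mathcal X^n$ agree with $x^T$ outside $U$. Then at most $\gamma^8N$ indices $j\in B_s$ have $|y_j(x)-y_j^s|>\kappa\tau_s/8$.*

*(d) In the range of Theorem 2.1(i), $|B_s|\ge\gamma^{10}N$ for $s<T$, and $|U|\asymp n\sqrt\gamma\,p\tau$. At most $p^cN$ indices $j\in R_T$ have $\mathrm{dist}(y_j^T,\partial)\le3\tau$ and $y_j^T\notin\mathcal R(3\tau)$.*

*Proof.* If $\|H\|\le C$, $\|v\|$ is typical, and $|B_i|\le n_i$ for $i<s$, then stage $s$ is regular. So we may apply Lemma 3.2 stage by stage.

The counts in (a), (b), and (d) are conditionally binomial. The mean of $|B_0|$ is at most $Cnp$. For $s\ge1$, a tame index in $B_s$ has $\mathrm{dist}(y_j^s,\partial)\le3\tau_s$, so the mean of $|B_s|$ is at most $Cn\sqrt\gamma\,p\tau_s$. In this way Lemma 3.2 shows that each upper bound in (a) and (b), and the last one in (d), is at least $c\gamma^2$ times the corresponding mean. There are $O(\gamma)$ such bounds.

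By passing to subsequences, we may assume that $\gamma\to\infty$ or that $\gamma$ is bounded. In the first case Markov's inequality suffices. In the second, all the bounds have order $n$ and Chernoff's inequality suffices.

The other claims in (d) follow from Lemma 3.2(c) and Chernoff's inequality. Indeed, the means are at least $c\gamma^{10.5}N$, and $N\ge(\log n)^{2K}$.

For (c), the support of $x-x^s$ contains $B_s$ and has at most $2n_s$ elements. By (2.1), (2.2), and (3.2),
$$\sum_{j\in B_s}|y_j(x)-y_j^s|^2\le8n_s\,\omega(2n_s)^2\le C\gamma^7N\tau_s^2.\qquad∎$$

## 4. The Upper Bound and Uniqueness

Let $\mathcal C(u)$ be the number of margins at $x^T$ that are at most $u$.

**Lemma 4.1.** *Under the assumptions of Section 3, w.h.p.*
$$\mathcal C(u)\le nu^2/\gamma^2\quad(\tau/2\le u\le\kappa/2),\qquad\mathcal C(\tau/2)\le9\gamma^{13}\max\{N,\sqrt N\}.$$

*Proof.* If $u\ge\tau_0/2$, then Lemma 3.3(a),(b) gives $\mathcal C(u)\le2n_0+np^{1/5}\le nu^2/\gamma^2$.

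Otherwise choose $i\le T$ with $\tau_i/2\le u<\tau_i$. We count three kinds of indices.

- The sets $B_s$ with $s\ge i$ contain at most $2n_i$ indices.
- For $s<i$, all but $\gamma^8N$ indices in $B_s$ have margin at least $\frac78\tau_s>u$, by Lemma 3.3(c).
- A $T$-tame index in $R_T$ with margin at most $u$ has $\mathrm{dist}(y_j^T,\partial)\le3\tau_i$, by Lemma 3.2(d). There are at most $n_i$ of these, and at most $N$ indices in $R_T$ that are not $T$-tame.

Hence $\mathcal C(u)\le3n_i+3\gamma^9N$. Since $p\le2u\gamma^{-10}$, this is at most $nu^2/\gamma^2$. Taking $i=T$ gives the second claim. ∎

*Proof of Theorem 2.1(ii) and of the upper bound in (i).* First let $\rho\le\log^2n$. Take a stationary point in $\mathcal D$, and let $S=\{j:x_j\ne x_j^T\}$. Suppose $q=|S|\ge1$. We have $q\le c_0n+2n_0\le2c_0n$. By (2.1) and (2.2),
$$\sum_{j\in S}|\hat y_j-y_j^T|^2\le9\omega(q)^2q.$$
By Proposition 2.2(a), the margin of $j\in S$ at $x^T$ is at most $|\hat y_j-y_j^T|$. Therefore
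$$q/2\le\mathcal C(6\omega(q)),\qquad6\omega(q)\le\kappa/2.\tag{4.1}$$
If $6\omega(q)\ge\tau/2$, then Lemma 4.1 and (4.1) give $\log(en/q)\ge c\gamma^2$. But then $\omega(q)\le e^{-c\gamma^2}<\tau/12$, a contradiction. Consequently
$$q\le2\,\mathcal C(\tau/2)\le18\gamma^{13}\max\{N,\sqrt N\}.\tag{4.2}$$

In range (i), all local minimizers in $\mathcal D$ are vertices in a Hamming ball of this radius. Hence $\log Z\le C\gamma^{14}N$.

In range (ii), the right side of (4.2) tends to zero. So $x^T$ is the only possible stationary point in $\mathcal D$, and the ML solution is such a point.

Finally, if $\rho>\log^2n$, then w.h.p. $\|H^\dagger v\|_\infty<\kappa/2$. All margins at $\boldsymbol e$ then exceed $\kappa/2$. Applying (4.1) with $\boldsymbol e$ in place of $x^T$ gives $q=0$. ∎

**Corollary 4.2.** *Let $\rho=\theta\log n$ with $\theta$ fixed. If $\frac12<\theta<1$, then w.h.p. the unique stationary point in $\mathcal D$ has $n^{1-\theta+o(1)}$ wrong symbols. If $\theta>1$, then w.h.p. it equals $x^*$.*

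*Proof.* The point is $x^T$, which has between $|B_0|$ and $2n_0=2\gamma^2np$ errors. By Lemma 3.2(c), $|B_0|$ is conditionally binomial with mean at least $cnp/\sqrt\gamma$. ∎

## 5. The Lower Bound

The undecided indices form a binary problem of the following kind.

**Proposition 5.1.** *Let $G\in\mathbb R^{D\times k}$ have i.i.d. $N(0,1/D)$ entries, and put $J=\sqrt{D/k}\,(G^\top G-I)$. Let $b_1,\dots,b_k$ be i.i.d. and independent of $G$. Assume their density is supported on $[-3\Gamma,3\Gamma]$, is at most $C/\Gamma$, and is at least $c/\Gamma$ on $[-\Gamma,\Gamma]$. For $z\in\{0,1\}^k$, define*
$$\phi_j(z)=(1-2z_j)(b+Jz)_j.$$
*Suppose $\Gamma\ge\Gamma_0(c,C)$, $k\ge\Gamma^{1000}$, and $D\ge\Gamma^{1000}k$. Then the following holds with probability tending to one as $k\to\infty$, uniformly in the other parameters. There are at least $\exp(\Gamma^{-103}k)$ points $z$, at pairwise Hamming distance at least $\Gamma^{-35}k$, each satisfying $\phi_j(z)\ge\Gamma^{-55}$ for all but $\Gamma^{-111}k$ indices.*

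The proof is in Appendix A.

*Proof of the lower bound in Theorem 2.1(i).* Here $\tau\asymp\gamma^{10}p$ and $N\ge\gamma^{5000}$.

*Step 1: the indices in $U$.* Condition on $\mathcal G_T$ and $U$, and put $k=|U|\asymp\gamma^{10.5}N$. For $j\in U$, let $\mathsf n_j$ be the normal of the segment near $y_j^T$. For $z\in\{0,1\}^U$, let $x(z)$ agree with $x^T$ outside $U$, and set $x_j(z)=1-2\kappa\mathsf n_jz_j$ on $U$. Thus $z_j=1$ selects the neighboring symbol.

Let $D=2(m-\mathrm{rank}\,P_T)$. Regard the vectors $\sqrt{2m/D}\,(I-P_T)h_j\mathsf n_j$, $j\in U$, as the columns of a real $D\times k$ matrix $G$. Put
$$\chi=2\kappa\sqrt{k/D},\qquad b_j=\beta(y_j^T)/\chi,\qquad\Gamma=\tau/\chi.$$
Then $\Gamma^2\asymp\gamma^{9.5}$, so $\gamma^4\le\Gamma\le\gamma^5$. Also $D/k\asymp\gamma^{-10.5}p^{-2}$. By Lemma 3.2, all hypotheses of Proposition 5.1 hold. Let $\mathcal Z$ be the family it provides, chosen as a function of $(G,b)$, and put $g=\Gamma^{-55}$.

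The indices in $U$ are tame. So the real Gram matrix of the vectors $h_j\mathsf n_j$ differs from $G^\top G$ by at most $C\gamma^2k/n$ in norm. By (2.2),
$$\langle y_j(x(z)),\mathsf n_j\rangle=\chi(b+Jz)_j+\epsilon_j,\qquad\sum_{j\in U}\epsilon_j^2\le C\gamma^4k^3/n^2.$$
Since $k/n\le\gamma^{11}p^2$, at most $pk$ indices have $|\epsilon_j|>g\chi/2$. By (2.1),
$$\sum_{j\in U}|y_j(x(z))-y_j^T|^2\le C\gamma k^2/n,$$
so (3.1) applies to all but $pk$ indices. For $z\in\mathcal Z$, all but $(\Gamma^{-111}+2p)k$ indices in $U$ therefore have margin at least $g\chi/2$ at $x(z)$.

*Step 2: the other indices.* We return to the unconditioned model and put $B_T=R_T\setminus U$ and $d^T=0$. Let $\mathcal H$ be generated by:

- $v$, $U$, and all the $x^s$ and $w^s$;
- the columns $h_j$ with $j\in U$;
- the vectors $P_sh_j$ with $j\in B_s$ and $s\le T$.

The family $\mathcal Z$ and the residuals $r-Hx(z)$ are $\mathcal H$-measurable.

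Fix $s\le T$. Condition on $\mathcal G_s$ and on $(P_sh_j)_{j\in R_s}$, which determine $B_s$ and $d^s$. The components $h_j^\perp=(I-P_s)h_j$, $j\in R_s$, are then independent Gaussians. The data in $\mathcal H$ depend on those with $j\in B_s$ only through $\sum_{j\in B_s}d_j^sh_j^\perp$. Resampling this sum gives
$$h_j^\perp=\tilde h_j+\overline{d_j^s}\,\psi\qquad(j\in B_s).$$
Here $\psi$ is a random vector that does not depend on $j$. Given $\mathcal H$, the $\tilde h_j$ are i.i.d. with law $\mathcal{CN}(0,(I-P_s)/m)$.

Fix $z\in\mathcal Z$, and let $\zeta=H(x(z)-x^s)$, which is $\mathcal H$-measurable. Call $j\in B_s$ *bad* if $|\tilde h_j^\dagger\zeta|>\gamma\|\zeta\|/\sqrt m$. These events are conditionally independent and have probability at most $e^{-\gamma^2}$. As in Lemma 3.3, with conditional probability $1-o(1)$ every $B_s$ contains at most $ne^{-\gamma^2/4}$ bad indices. By Markov's inequality, w.h.p. this holds for at least half of the points $z\in\mathcal Z$. Take such a point.

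We have $\|\zeta\|\le C\sqrt{n_s}$. If $j\in B_s$ is $s$-tame and not bad, (3.2) gives
$$y_j(x(z))-y_j^s=d_j^s-h_j^\dagger\zeta=(1-\psi^\dagger\zeta)d_j^s+\epsilon_j',\qquad|\epsilon_j'|\le\tau_s/\gamma^2.\tag{5.1}$$
For $s<T$, there are more than $\gamma^8N$ such indices by Lemma 3.3(a),(d). By Lemma 3.3(c), the left side of (5.1) has modulus at most $\kappa\tau_s/8$ for one of them. The coefficient $1-\psi^\dagger\zeta$ is common to all of them, and $2\kappa\le|d_j^s|\le2$. So the modulus is at most $\tau_s/2$ for all of them, and their margins at $x(z)$ are at least $\tau_s/2$.

For $s=T$, all but $p^cN$ of the tame indices in $B_T$ have margin greater than $3\tau$ at $x^T$, by Lemmas 3.2(d) and 3.3(d). By (5.1), those that are not bad keep margin at least $2\tau$ at $x(z)$.

*Step 3: counting.* We have $\tau\ge\chi$ and $ne^{-\gamma^2/4}\le pN$. Steps 1 and 2 therefore show that all but $q=\lfloor2\Gamma^{-111}k\rfloor$ margins at $x(z)$ are at least $\mu_0=g\chi/2$. Moreover,
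$$\omega(2q)\le Cg\chi\sqrt{\gamma/\Gamma}<\kappa\mu_0/3.$$
Lemma 2.3 gives a local minimizer within distance $2q$ of $x(z)$, and it lies in $\mathcal D$. These minimizers are distinct because $4q<\Gamma^{-35}k$. Hence
$$\log Z\ge\Gamma^{-103}k-\log2\ge\gamma^{-515}N\ge\rho^{-K}N.\qquad∎$$

## 6. Conclusions

For Gaussian channels with $\alpha>6+4\sqrt2$, every method whose accumulation points are stationary for (RSQP) finds the ML solution w.h.p. once $\rho\ge\frac12\log n+K\log\log n$. To first order, this is at most a quarter of the SNR required by (1.1). For $\rho_0\le\rho\le\frac12\log n-K\log\log n$, spurious local minimizers exist w.h.p. at every fixed antenna ratio. In that range no guarantee of global optimality can rest on local optimality alone.

The result has limits.

- It is not a lower bound on running time. By (4.2), the minimizers we count differ in about $np^2$ symbols, far fewer than the roughly $np$ errors that each of them makes.
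- For $\alpha\le6+4\sqrt2$, uniqueness and the upper bound are proved only inside $\mathcal D$.
- We do not treat $\rho<\rho_0$ or the window of width $O(\log\log n)$ around the threshold.
- The constants are far too large to give numerical predictions at practical sizes.

## Appendix A. Proof of Proposition 5.1

Put
$$\ell=\log\Gamma,\qquad\delta=\Gamma^{-45},\qquad g=\Gamma^{-55},\qquad\mathcal E(z)=b^\top z+\tfrac12z^\top Jz.$$
We omit roundings to integers, all of which concern numbers larger than $\sqrt k$. In this appendix "w.h.p." refers to $k\to\infty$.

If $z+d\in\{0,1\}^k$ and $d$ has support $S$, then
$$\mathcal E(z+d)-\mathcal E(z)=\sum_{j\in S}\phi_j(z)+\tfrac12d^\top Jd.\tag{A.1}$$
As in (2.1), w.h.p.
$$\|J_{AA}\|\le C\sqrt{|A|\log(ek/|A|)/k}\quad\text{for all nonempty }A.\tag{A.2}$$
In particular, $\|J\|\le C$, $|J_{jj}|\le g$, and $G^\top G\succeq\frac12I$.

We use Khintchine's inequality $\mathbb E|\xi^\top a|\ge\|a\|/\sqrt2$ for a vector $\xi$ of independent signs. We also use Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$, or falls below it by $u$, with probability at most $e^{-u^2/2L^2}$ each.

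**Lemma A.1.** *Let $Y$ be a $q\times q$ Gaussian matrix with arbitrary mean. Suppose its columns are independent, with covariances $\succeq I/(2k)$. Then*
$$\mathbb P\Big(\sum_i\|Y_{i\cdot}\|\le\frac{q^{3/2}}{6\sqrt k}\Big)\le e^{-q^2/32}.$$

*Proof.* By Anderson's inequality, translating a centered Gaussian does not increase the measure of a symmetric convex set. So we may assume that $\sqrt{2k}\,Y$ is standard. The sum of the row norms of a standard matrix is $\sqrt q$-Lipschitz and has mean at least $q^{3/2}/2$. Apply Gaussian concentration. ∎

Let $\mathcal S=\{z:\mathcal E(z)\le\min\mathcal E+\delta^2k\}$ be the set of near-minimizers. We first show that it is not too large.

**Lemma A.2.** *W.h.p. $\log|\mathcal S|\le\Gamma^{-59}k$.*

*Proof.* Let $q=30\Gamma^{-60}k$. Fix disjoint sets $A_1,A_2$ of size $q$, and let $A$ be their union. Suppose $\mathcal S$ shatters $A$, meaning that every pattern on $A$ extends to a point of $\mathcal S$. Then
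$$\mathcal M(z_1,z_2)=\min\{\mathcal E(z):z_{A_1}=z_1,\ z_{A_2}=z_2\}$$
varies by at most $\delta^2k$.

Let $\Pi$ project onto the orthogonal complement of the columns of $G$ outside $A$. Condition on $b$, on the columns outside $A_2$, and on $(I-\Pi)G_{A_2}$. Put $Y=\sqrt{D/k}\,G_{A_1}^\top\Pi G_{A_2}$. Since
$$\|Gz\|^2=\|(I-\Pi)Gz\|^2+\|\Pi G_Az_A\|^2,$$
we have
$$\mathcal M(z_1,z_2)-\mathcal M(z_1,0)-\mathcal M(0,z_2)+\mathcal M(0,0)=z_1^\top Yz_2-\Psi(z_1,z_2),$$
where $\Psi$ is determined by the conditioning. Shattering forces the right side to have modulus at most $2\delta^2k$ for all $z_1,z_2$.

Fix one matrix $Y^0$ that satisfies these inequalities, if there is one. Any other such $Y$ has $|z_1^\top(Y-Y^0)z_2|\le4\delta^2k$ on $0$–$1$ vectors. The same expression is then at most $16\delta^2k$ on sign vectors. Khintchine's inequality gives
$$\sum_i\|(Y-Y^0)_{i\cdot}\|\le16\sqrt2\,\delta^2k<q^{3/2}/(6\sqrt k).$$

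If the Gram matrix of the columns outside $A_2$ is $\succeq\frac12I$, then the columns of $Y$ have covariance $G_{A_1}^\top\Pi G_{A_1}/k\succeq I/(2k)$. So the last event has probability at most $e^{-q^2/32}$ by Lemma A.1. There are at most $3^k$ pairs $(A_1,A_2)$, and $q^2/k\to\infty$. Hence w.h.p. no set of size $2q$ is shattered. The Sauer–Shelah lemma [11] now gives $|\mathcal S|\le(ek/2q)^{2q}$. ∎

Next we show that $\mathcal S$ is spread out. Producing near-minimizers by perturbation is a familiar idea from the study of multiple valleys [13].

**Lemma A.3.** *W.h.p. there are $\theta\in[\Gamma^{-34},1]$ and $\mathcal P\subset\mathcal S$ such that $\mathcal P$ has pairwise Hamming distances greater than $\theta k$ and $\log|\mathcal P|\ge\Gamma^{-93}k/\theta$.*

*Proof.* Fix $J$ satisfying (A.2). Put $\Phi(b)=-\min\mathcal E$. For $u\in\{\delta,2\delta\}$, put $\psi_u=\mathbb E_\xi\Phi(b-u\xi)-\Phi(b)$, where $\xi$ is a vector of independent signs. We claim that w.h.p.
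$$cu^2k/\Gamma\le\psi_u\le Cu^2k/\Gamma.\tag{A.3}$$

As a function of its $j$-th argument $b'_j$, $\Phi$ is a constant plus $(\vartheta_j-b'_j)_+$, where $\vartheta_j$ depends only on the other arguments. Interpolate by applying each perturbation $-u\xi_j$ independently with probability $\lambda\in[0,1]$. The derivative of the expected value of $\Phi$ in $\lambda$ is
$$\frac12\sum_j\mathbb E\,(u-|b_j-\vartheta_j|)_+.$$
Here $\vartheta_j$ is independent of $b_j$. So the derivative is at most $Cu^2k/\Gamma$ and at least $(cu^2/\Gamma)\sum_j\mathbb P(|\vartheta_j|\le\Gamma/2)$.

Suppose $\vartheta_j>\Gamma/2$ and $b_j\in[\Gamma/4,\Gamma/3]$. The minimizer $z$ of the perturbed problem then has $z_j=1$, and its optimality forces $|(Jz)_j|\ge\Gamma/5$ by (A.1). The case of opposite signs is symmetric. Since $\|Jz\|^2\le Ck$, we obtain
$$\sum_j\mathbb P(|\vartheta_j|>\Gamma/2)\le Ck/\Gamma^2\le k/2.$$
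This proves (A.3) in expectation. Changing one $b_j$ changes $\psi_u$ by at most $12\Gamma$. Thus $\operatorname{Var}\psi_u\le C\Gamma^2k$, and Chebyshev's inequality proves (A.3).

Now fix $b$ as well. Let $z^0$ minimize $\mathcal E$, and put $e(z)=\mathcal E(z)-\mathcal E(z^0)$. Let $z^\xi$ attain
$$X(\xi)=\max_z\{\delta\,\xi^\top(z-z^0)-e(z)\}.$$
Then $\mathbb EX=\psi_\delta$ and $\operatorname{Var}X\le C\delta^2k$. Using $z^\xi$ as a candidate for the perturbation of size $2\delta$ gives $\psi_{2\delta}\ge2\psi_\delta+\mathbb Ee(z^\xi)$. So $\mathbb Ee(z^\xi)\le C\delta^2k/\Gamma$. With probability at least $\frac12$, therefore, $z^\xi\in\mathcal S$ and $X\ge\psi_\delta/2$. Hence
$$\mathbb E\max_{z\in\mathcal S}\xi^\top(z-z^0)\ge c\Gamma^{-46}k.\tag{A.4}$$

Put $\theta_i=2^{-i}$, and let $I$ be the last index with $\theta_I\ge\Gamma^{-34}$. Let $\mathcal P_i$ be a maximal subset of $\mathcal S$ with pairwise distances greater than $\theta_ik$, with $\mathcal P_0=\{z^0\}$. The expected maximum of $\xi^\top a$ over $L$ vectors of norm at most $\varrho$ is at most $\varrho\sqrt{2\log L}$. Chaining through the sets $\mathcal P_i$ bounds the left side of (A.4) by
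$$\sum_{i=1}^I\sqrt{4\theta_ik\log|\mathcal P_i|}+\sqrt{2\theta_Ik\log|\mathcal S|}.$$
By Lemma A.2, the last term is at most $2\Gamma^{-46.5}k$. Since $I\le C\ell$, some $i$ has $\theta_i\log|\mathcal P_i|\ge\Gamma^{-93}k$. ∎

Call $z$ *nearly stable* if $\mathcal E(z')\ge\mathcal E(z)-g\,d_H(z,z')$ for all $z'$. Put $u=\Gamma^2g^2k$. The next lemma is a uniform version of the stability argument of Palmer and Pond [14]. Its sparse sampling step follows the one-sided discrepancy method of Bollobás and Scott [15].

**Lemma A.4.** *W.h.p. every nearly stable $z$ has $\phi_j(z)\ge-2g$ for all $j$, and $\phi_j(z)\le4g$ for fewer than $u$ indices.*

*Proof.* The first claim follows from (A.1) with one flip.

Put $q=u/\Gamma$ and $\beta=\sqrt{q/k}=g\sqrt\Gamma$. Apply Lemma A.1 conditionally on $G_{A_2}$, and take a union bound. W.h.p. all disjoint sets $A_1,A_2$ of size $q$ satisfy
$$\sum_{j\in A_2}\|J_{j,A_1}\|\ge q\beta/6.\tag{A.5}$$

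Suppose $\phi_j(z)\le4g$ on a set $A$ of size $u$. Define
$$\Lambda(S,S')=\sum_{i\in S,\ j\in S',\ i\ne j}(1-2z_i)(1-2z_j)J_{ij}.$$
Near stability and (A.1) imply
$$\Lambda(S,S)\ge-11g|S|\qquad(S\subset A).\tag{A.6}$$

Choose disjoint $q$-subsets $A_1,A_2$ of $A$ uniformly at random, and a uniformly random subset $S_1$ of $A_1$. By (A.2), $|\Lambda(A,A)|\le Cu\sqrt{u\ell/k}$. Hence
$$|\mathbb E\Lambda(S_1,S_1)|+|\mathbb E\Lambda(A_2,S_1)|\le Cq\beta\sqrt{\ell/\Gamma}.$$
By (A.5) and Khintchine's inequality, $\mathbb E\sum_{j\in A_2}|\Lambda(\{j\},S_1)|\ge cq\beta$. So the set $X=\{j\in A_2:\Lambda(\{j\},S_1)<0\}$ satisfies $\mathbb E\Lambda(X,S_1)\le-cq\beta$. Also $|\Lambda(X,X)|\le Cq\beta\sqrt\ell$ by (A.2).

Form $S$ by adding each element of $X$ to $S_1$ independently with probability $1/\ell$. Then
$$\mathbb E\Lambda(S,S)\le q\beta\big(C\sqrt{\ell/\Gamma}-c/\ell+C\ell^{-3/2}\big)<-22gq.$$
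Since $|S|\le2q$, this contradicts (A.6). ∎

*Proof of Proposition 5.1.* Fix $(G,b)$ satisfying (A.2) and Lemmas A.3 and A.4. Put $\varepsilon=g/\Gamma$ and $\eta=\Gamma^{-4}$. Let $G_1$ be an independent copy of $G$. We prove the conclusion for
$$G'=\sqrt{1-\varepsilon^2}\,G+\varepsilon G_1,$$
which suffices because $(G',b)$ has the same law as $(G,b)$.

*Step 1: nearly stable points.* Replace each $z\in\mathcal P$ by a minimizer of $\mathcal E(\cdot)+g\,d_H(\cdot,z)$. The new point is nearly stable by the triangle inequality. It has moved by at most $\delta^2k/g\le\theta k/4$. The resulting family $\mathcal P'$ has $|\mathcal P|$ points, at pairwise distances greater than $\theta k/2\ge\Gamma^{-35}k$.

*Step 2: a nearly orthogonal subfamily.* Let $V(\varrho)$ be the largest number of points of $\mathcal P'$ in a closed Euclidean ball of radius $\varrho$. Then $V(\sqrt k)=|\mathcal P|$, and $V(\varrho)=1$ for $\varrho\le\sqrt{\theta k}/3$. Passing between these radii takes at most $C\ell/\eta^2$ multiplications by $\sqrt{1-\eta^2}$. So for some $\varrho\in[\sqrt{\theta k}/3,\sqrt k]$ and $\varrho'=\varrho\sqrt{1-\eta^2}$,
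$$\log\big(V(\varrho)/V(\varrho')\big)\ge c\eta^2\ell^{-1}\log|\mathcal P|.$$

Take a ball attaining $V(\varrho)$. By projecting its center $z^\circ$, we may assume $z^\circ\in[0,1]^k$. Put $d_z=z-z^\circ$, and discard the points with $\|d_z\|\le\varrho'$. For any unit vector $e$, the cap $\{d:\|d\|\le\varrho,\ e^\top d\ge\eta\varrho\}$ lies in the ball of radius $\varrho'$ about $\eta\varrho e$.

Select points greedily. After selecting $z$, delete the two caps with $e=\pm d_z/\|d_z\|$. Each selection deletes at most $2V(\varrho')$ points. We obtain $\mathcal Q\subset\mathcal P'$ with
$$\log|\mathcal Q|\ge\Gamma^{-102}k/\theta,\qquad\varrho/2\le\|d_z\|\le\varrho,\qquad|d_z^\top d_{z'}|\le\eta\varrho^2\quad(z\ne z').\tag{A.7}$$

*Step 3: the perturbation.* The matrix $Y=\sqrt D\,(G^\top G)^{-1/2}G^\top G_1$ is a standard $k\times k$ Gaussian matrix. Put $W=(Y+Y^\top)/\sqrt k$. Expand $G'^\top G'$ and use $\|G^\top G-I\|\le C\sqrt{k/D}\le C\varepsilon$. The matrix $J'$ associated with $G'$ satisfies, w.h.p.,
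$$J'=J+\varepsilon W+E,\qquad\|E\|\le C\varepsilon^2.$$
For every $z$, at most $C\varepsilon^4k/g^2\le\eta u$ entries of $Ez$ exceed $g/2$ in modulus.

The vectors $Yz^\circ/\sqrt k$ and $Y^\top z^\circ/\sqrt k$ each have independent Gaussian entries of variance at most one. So w.h.p. at most $4ke^{-c\Gamma^2}\le\eta u$ entries of $\varepsilon Wz^\circ$ exceed $g/2$ in modulus.

*Step 4: raising the small values of $\phi_j$.* For $z\in\mathcal Q$, define $\lambda_z\in\mathbb R^k$ by $(\lambda_z)_j=6g(1-2z_j)$ if $\phi_j(z)\le4g$, and $(\lambda_z)_j=0$ otherwise. Put
$$Y_z=\frac{\sqrt k}{\varepsilon\|d_z\|^2}\,\lambda_zd_z^\top,\qquad\Xi=\frac{144\,\Gamma^2uk}{\varrho^2}.$$
By Lemma A.4 and (A.7),
$$\|Y_z\|_F^2\le\Xi,\qquad|\langle Y_z,Y_{z'}\rangle|\le4\eta\Xi\quad(z\neq z'),\qquad u\le\Xi\le C\Gamma^{-106}k/\theta.$$
Form $\lfloor|\mathcal Q|^{1/2}\rfloor$ disjoint groups in $\mathcal Q$, each of size $\lfloor|\mathcal Q|^{1/2}\rfloor\ge e^\Xi$. Fix one group $\mathcal Q'$. Let $\mathcal B$ be the set of matrices $Y$ for which some $z\in\mathcal Q'$ has
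$$|(\varepsilon Wd_z-\lambda_z)_j|\le g/2\quad\text{for all but }\eta u\text{ indices}.$$

Suppose the mean of $Y$ is shifted to $Y_z$. Then $\varepsilon Wd_z-\lambda_z$ has mean $d_z(\lambda_z^\top d_z)/\|d_z\|^2$. Since $\|d_z\|_\infty\le1$, the entries of this mean have modulus at most $Cgu/(\theta k)\le g/4$. Each entry has variance at most $4\varepsilon^2$. By Markov's inequality, $\mathcal B$ has probability at least $\frac12$ under the shifted law.

Mix the shifted laws uniformly over $z\in\mathcal Q'$. The density of the mixture with respect to the standard law has second moment
$$|\mathcal Q'|^{-2}\sum_{z,z'\in\mathcal Q'}e^{\langle Y_z,Y_{z'}\rangle}\le e^\Xi/|\mathcal Q'|+e^{4\eta\Xi}\le2e^{4\eta\Xi}.$$
The Cauchy–Schwarz inequality gives $\mathbb P(\mathcal B)\ge\frac18e^{-4\eta\Xi}$.

We boost this bound by concentration, as in Frieze's method [16]. Apply Gaussian concentration to the Frobenius distance from $Y$ to $\mathcal B$. The bound on $\mathbb P(\mathcal B)$ shows that its mean is at most $C\sqrt{\eta\Xi}$. So the distance itself is at most $C\sqrt{\eta\Xi}$ with probability at least $1-e^{-\eta\Xi}=1-o(1)$.

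A displacement of that size changes $\varepsilon Wd_z$ by at most $Cg\sqrt{\eta u}$ in norm. Thus, w.h.p., some $z\in\mathcal Q'$ satisfies
$$|(\varepsilon Wd_z-\lambda_z)_j|\le g\quad\text{for all but }C\eta u\text{ indices}.\tag{A.8}$$
By Markov's inequality, w.h.p. at least half of the groups contain such a point. This gives at least $\exp(\Gamma^{-103}k)$ points.

For each of them,
$$J'z=Jz+\varepsilon Wd_z+\varepsilon Wz^\circ+Ez.$$
By Step 3, (A.8), and Lemma A.4, outside a set of $C\eta u\le\Gamma^{-111}k$ indices we have
$$(1-2z_j)(b+J'z)_j\ \ge\ \phi_j(z)+6g\,\mathbf 1\{\phi_j(z)\le4g\}-2g\ \ge\ 2g.\qquad∎$$
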